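# The minimal number of additional test functions for affine equations reduced on parameter-independent spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear equations in real Hilbert spaces whose operator is invertible and has an affine decomposition with Lipschitz coefficients on a compact subset of $\mathbb R^d$. Zahm, Billaud-Friess and Nouy estimate variables of interest either by a Petrov-Galerkin projection or by a saddle point method with more test functions than trial functions. We determine how many additional test functions are needed when the reduced spaces do not depend on the parameter. In infinite dimension, the least number compatible with uniform stability and convergence is determined by the index of a family of Fredholm operators. It is at most $d$, and it can equal $d$. It is attained by spaces containing any prescribed primal and dual approximation spaces, at the price of a problem-dependent constant factor in the dimension. We give a boundary value problem with one parameter and condition number one for which the saddle point method is exact with two trial and three test functions. For the same problem, no Petrov-Galerkin projection on fixed spaces that is well posed for all parameter values estimates the variable of interest better, in the uniform norm, than zero does. In finite dimension, removing the additional test functions can require a dimension exponential in the number of affine terms. A polynomial factor suffices for convex families with a fixed condition number.

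## 1 Introduction

Let $u(\xi)\in V$ be the solution of a parameter-dependent equation and let $s(\xi)$ be a variable of interest,
$$A(\xi)u(\xi)=b(\xi),\qquad s(\xi)=L(\xi)u(\xi),\qquad \xi\in\Xi\subset\mathbb R^d .$$
A Petrov-Galerkin method seeks an approximation in a space $V_r$ of dimension $r$ and tests the equation against a space $W_r$ of the same dimension. When both spaces are independent of $\xi$, the reduced operator inherits any affine decomposition
$$A(\xi)=\sum_{i=1}^m\theta_i(\xi)A_i \tag{1}$$
with the same coefficients. This is the usual setting of model reduction with global bases [7, 8].

For coercive operators, the choice $W_r=V_r$ is stable. For weakly coercive operators, two remedies are in use. One lets the test space depend on $\xi$, through supremizers [16] or a preconditioner [21]. The other keeps a fixed test space $T_p$ and allows $p>r$. The space $T_p=\sum_iA_iV_r$ is always stable and has $p\le mr$. Dahmen, Plesken and Welper [9] construct $T_p$ greedily, and Balabanov and Nouy [6] use random sketches of the residual. The resulting bounds on $p-r$ grow with $r$.

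Zahm, Billaud-Friess and Nouy [20] extend the saddle point method of [9] to vector-valued variables of interest by including a dual approximation space $W_k^Q$ in $T_p$. They bound the error by the product of a primal error, a dual error and a stability constant. They obtain a bound of the same form for the Petrov-Galerkin method, under the assumption that the square reduced operator is invertible. This leaves open whether the additional test functions could always be removed by a better choice of spaces.

In this paper we answer this question. We call $p-r$ the *excess*, and we consider real spaces, a compact set $\Xi$, Lipschitz coefficients $\theta_i$, and reduced spaces independent of $\xi$.

We first treat infinite-dimensional $V$. We associate with (1) an integer $q_*\le d$, defined through an index in real K-theory, and we prove that a uniformly stable and convergent scheme with excess $q$ exists if and only if $q\ge q_*$. Moreover, any $V_r$ and $W_k^Q$ can be enlarged to a stable pair with excess $q_*$ and dimension at most $C(r+k+1)$, with constants depending only on the family $A$. Thus the Petrov-Galerkin method either attains the error bound of the saddle point method up to constants, or admits no convergent scheme. Explicit boundary value problems show that the second case occurs and that $q_*=d$ is possible.

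We then study the price of a zero excess, including in finite dimension. The required dimension can be exponential in $m$, even with condition number one. If the family of operators is convex and its condition number is fixed, an enlargement by a factor polynomial in $m$ suffices.

Index obstructions to finite-dimensional approximation are classical for a single operator. They occur for finite sections of Toeplitz operators [12] and for quasitriangularity [10], where the index is also the only obstruction [2]. Spectral pollution of Galerkin methods [15] is a related phenomenon. In our setting a single operator is never obstructed, since one may take $W_r=AV_r$. The obstruction comes from the family and applies to all choices of both spaces. We are not aware of an earlier determination of the minimal excess.

Section 2 defines $q_*$ and proves the lower bound. Section 3 constructs the reduced spaces. Section 4 contains the examples.

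## 2 Projections on parameter-independent spaces

Let $V$, $W$ and $Z$ be real separable Hilbert spaces, identified with their duals. Except in Sections 3.3 and 4.3, $V$ and $W$ have infinite dimension. Let $\Xi\subset\mathbb R^d$ be nonempty and compact. We assume (1), with $A_i\in\mathcal L(V,W)$ and $\theta_i$ Lipschitz, and we assume that every $A(\xi)$ is invertible. Then there are $0<\alpha\le\beta$ such that
$$\alpha\|v\|\le\|A(\xi)v\|\le\beta\|v\|\qquad\text{for all }v\in V,\ \xi\in\Xi .$$
We set $\kappa=\beta/\alpha$. For $L(\xi)\in\mathcal L(V,Z)$, the dual variable is $Q(\xi)=A(\xi)^{-*}L(\xi)^*$. The orthogonal projector onto a subspace $F$ is denoted by $P_F$.

We recall the methods of [20] in Section 2.1, introduce the index in Section 2.2, and prove the lower bound in Section 2.3.

### 2.1 Saddle point and Petrov-Galerkin projections

For subspaces $V_r\subset V$ and $T_p\subset W$ of dimensions $r$ and $p$, let
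$$\alpha(V_r,T_p)=\min_{\xi\in\Xi}\ \min_{0\ne v\in V_r}\frac{\|P_{T_p}A(\xi)v\|}{\|v\|}.$$
If this constant is positive, then for each $\xi$ there is a unique $(\tilde u,\tilde y)\in V_r\times T_p$ such that
$$\langle A^*\tilde y,A^*y\rangle+\langle A\tilde u,y\rangle=\langle b,y\rangle\quad\forall y\in T_p,\qquad \langle A^*\tilde y,v\rangle=0\quad\forall v\in V_r .$$
The variable of interest is estimated by $\tilde s=L\tilde u+LA^*\tilde y$. The quasi-optimality constant of [20, Section 2.3] is at most $\beta/\alpha(V_r,T_p)$, so the estimates proved there give
$$\|u-\tilde u\|\le\frac{\beta\,\|u-P_{V_r}u\|}{\alpha(V_r,T_p)},\qquad \|s-\tilde s\|\le\frac{\beta^2\,\|u-P_{V_r}u\|\,\|Q-P_{T_p}Q\|}{\alpha(V_r,T_p)} . \tag{2}$$
If $p=r$, then $\tilde y=0$ and the method is the Petrov-Galerkin projection with test space $T_p$.

A *convergent scheme with excess $q$* is a sequence of pairs of finite-dimensional spaces $(V^{(j)},T^{(j)})$ such that
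$$\dim T^{(j)}=\dim V^{(j)}+q,\qquad \inf_j\alpha(V^{(j)},T^{(j)})>0,\qquad P_{V^{(j)}}v\to v\quad\forall v\in V .$$

**Remark 2.1 (Stability and convergence).** For well-posed reduced problems, the last two conditions hold if and only if $\tilde u\to u$ uniformly on $\Xi$ for every fixed $b\in W$. One implication follows from (2). Conversely, by the uniform boundedness principle, the solution operators $G_j(\xi):b\mapsto\tilde u$ are uniformly bounded. Stability then follows from the identity $G_jP_{T^{(j)}}Av=v$ for $v\in V^{(j)}$.

### 2.2 Index of an affine family

Let $\mathcal S=\operatorname{span}(A_1,\dots,A_m)$ and let $\mathcal K$ be the subspace of compact operators in $\mathcal S$. We choose a complement $\mathcal E$ of $\mathcal K$ in $\mathcal S$ and a Euclidean norm $|\cdot|$ on $\mathcal E$. With $\pi:\mathcal S\to\mathcal E$ the projection along $\mathcal K$, we write
$$A(\xi)=E(\xi)+K(\xi),\qquad E(\xi)=\pi A(\xi).$$
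Each $E(\xi)$ is Fredholm of index zero, and hence nonzero. We define the compact sets
$$X=\{\mathbb RE(\xi):\xi\in\Xi\}\subset\mathbb P(\mathcal E),\qquad Y=\{E\in\mathcal E:\ |E|=1,\ \mathbb RE\in X\}.$$
Two parameter values give the same point of $X$ when their operators are proportional modulo a compact operator. Hence $X$ can have nontrivial topology even if $\Xi$ is an interval.

Let $KO(X)$ be the Grothendieck group of real vector bundles over $X$, in which integers stand for trivial bundles. Let $\gamma$ be the tautological line bundle, whose fiber at $x$ is the line $x$, and let $\lambda=[\gamma]-1$.

We fix an integer $N$ and a linear map $J$ from $\mathcal E$ to the symmetric $N\times N$ matrices such that
$$J(E)^2=|E|^2I . \tag{3}$$
One can take exterior multiplication by $E$ plus its adjoint, acting on the exterior algebra of $\mathcal E$. The map $J$ trivializes $\gamma^{\oplus N}$, so that $N\lambda=0$.

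A *pencil* from a Hilbert space $\mathcal V$ to a Hilbert space $\mathcal W$ is a linear map $H:\mathcal E\to\mathcal L(\mathcal V,\mathcal W)$. It defines a bundle morphism $\gamma\otimes\mathcal V\to X\times\mathcal W$ by $E\otimes v\mapsto H(E)v$. More generally, morphisms between these bundles correspond to odd norm-continuous maps $Y\to\mathcal L(\mathcal V,\mathcal W)$.

If $H$ is Fredholm on $Y$, there is a finite-dimensional $F\subset\mathcal W$ such that $F+\operatorname{range}H(E)=\mathcal W$ for all $E\in Y$. The preimage $H^{-1}(F)\subset\gamma\otimes\mathcal V$ is then a vector bundle, and the Atiyah-Jänich index is
$$\operatorname{ind}H=[H^{-1}(F)]-\dim F\in KO(X).$$
We use its standard properties, see [4, Appendix] and [13]:

- it does not depend on $F$ and is additive under direct sums;
- it is invariant under compact perturbations and under homotopies of Fredholm morphisms;
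- it equals $[\ker H]-[\operatorname{coker}H]$ when kernel and cokernel have constant dimension.

Let $\iota$ be the index of the pencil $E\mapsto E$. We define $q_*$ as the least $q\ge0$ for which there is a vector bundle $\mathcal C$ of rank $q$ over $X$ with
$$[\mathcal C]-q\in\iota+\mathbb Z\lambda . \tag{4}$$

**Proposition 2.2.** *We have $q_*\le d$. Moreover, $q_*=0$ in each of the following cases:*

*(a) $\mathcal K=\{0\}$;*

*(b) the set $\{A(\xi):\xi\in\Xi\}$ is convex;*

*(c) $m\le3$.*

*Proof.* Since every $E(\xi)$ has index zero, $\iota=[\mathcal N]-k$ for a bundle $\mathcal N$ of constant rank $k$. It suffices to show that every bundle of rank $k>d$ has a nowhere vanishing section, for we can then split off trivial lines until the rank is $d$.

Write the bundle as the range of a continuous field $P(x)$ of orthogonal projectors in some $\mathbb R^M$. Nearby fields of projectors give isomorphic bundles, so we may assume that $P$ is Lipschitz. The map $\xi\mapsto\mathbb RE(\xi)$ is also Lipschitz. Hence $\bigcup_x\ker P(x)$ is covered by finitely many locally Lipschitz images of subsets of $\mathbb R^{d+M-k}$, and it has measure zero in $\mathbb R^M$. For $z$ outside this set, $P(x)z$ is the required section.

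In case (a), $E(\xi)$ is invertible and $\iota=0$. In case (b), the operators $E(\xi)$ form a compact convex set that does not contain zero. Then $X$ is homeomorphic to a hyperplane section of a convex cone, so it is contractible and $\iota=0$.

In case (c), either (a) holds or $\dim\mathcal E\le2$, and then $X$ is a point or a closed subset of a projective line. A bundle of constant rank over such a set is trivial, or is the sum of $\gamma$ and a trivial bundle. Thus $\iota\in\mathbb Z\lambda$. ∎

### 2.3 Lower bound on the excess

The next proposition shows that a stable discretization produces a bundle satisfying (4).

**Proposition 2.3.** *Let $(V^{(j)},T^{(j)})$ be a convergent scheme with excess $q$, and let $r_j=\dim V^{(j)}$. For all large $j$, there is a bundle $\mathcal C_j$ of rank $q$ such that*
$$[\mathcal C_j]-q=\iota-r_j\lambda .$$
*In particular, $q\ge q_*$.*

*Proof.* Let $c\in(0,\alpha]$ be a lower bound for the constants $\alpha(V^{(j)},T^{(j)})$. Choose $U\subset V$ of finite dimension $k$ such that $\|K(\xi)v\|\le\frac c2\|v\|$ for all $v\in U^\perp$ and all $\xi$. Then $E(\xi)$ is bounded below on $U^\perp$, and the spaces $(E(\xi)U^\perp)^\perp\subset W$ form a bundle $\mathcal F$ of rank $k$ over $X$. The pencil $EP_{U^\perp}$ is a compact perturbation of $E$, with kernel $\gamma\otimes U$ and cokernel $\mathcal F$. Therefore
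$$\iota=k[\gamma]-[\mathcal F]. \tag{5}$$

For large $j$ we have $P_UV^{(j)}=U$, so that $U_j=V^{(j)}\cap U^\perp$ has dimension $r_j-k$. On $U_j$, the operator $P_{T^{(j)}}E(\xi)$ is bounded below by $c/2$. Its cokernels in $T^{(j)}$ form a bundle $\mathcal F_j$ of rank $k+q$ over $X$, with
$$[\mathcal F_j]=r_j+q-(r_j-k)[\gamma]. \tag{6}$$

We claim that the morphism $\mathcal F\to\mathcal F_j$ induced by $P_{T^{(j)}}$ is injective for large $j$. Otherwise, along a subsequence, there are $\xi_j\in\Xi$, unit vectors $f_j\perp E(\xi_j)U^\perp$ and $v_j\in U_j$ such that
$$P_{T^{(j)}}\big(E(\xi_j)v_j-f_j\big)=0 .$$
We have $\|v_j\|\le2/c$, and the unit sphere bundle of $\mathcal F$ is compact. We may thus assume that $\xi_j\to\xi$, $f_j\to f$ and $v_j\rightharpoonup v\in U^\perp$. By compactness of the operators in $\mathcal K$,
$$u_j:=A(\xi_j)^{-1}\big(f_j+K(\xi_j)v_j\big)\longrightarrow A(\xi)^{-1}\big(f+K(\xi)v\big)$$
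in norm. Since $P_{T^{(j)}}A(\xi_j)(v_j-u_j)=0$, stability gives
$$\|v_j-u_j\|\le(1+\beta/c)\,\|u_j-P_{V^{(j)}}u_j\|\to0 .$$
It follows that $E(\xi)v=f$. This is impossible, because $f$ is a unit vector orthogonal to $E(\xi)U^\perp$. The claim is proved.

The quotient $\mathcal C_j=\mathcal F_j/\mathcal F$ is therefore a bundle of rank $q$, and (5) and (6) give its class. ∎

## 3 Construction of the reduced spaces

We now show that the excess $q_*$ is attained. We first truncate the equation by coupling it to auxiliary unknowns, which gives a stable finite system. We then realize this system, up to an arbitrarily small error, as a projection of $A(\xi)$. Section 3.1 provides the tools and Section 3.2 the construction. Section 3.3 gives a quantitative variant for convex families.

### 3.1 Preliminary results

The first lemma turns the index condition into an injective pencil. It uses a linearization in the manner of Atiyah and Bott [5], with $J(E)$ in place of the identity matrix because a pencil has no constant term.

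**Lemma 3.1.** *Let $H$ be a pencil from $\mathcal V$ to an infinite-dimensional space $\mathcal W$. Assume that $H$ is Fredholm on $Y$ and that $\operatorname{ind}H=-[\mathcal C]$ for a vector bundle $\mathcal C$. Then there are $a\ge0$ and a pencil $\widetilde H$ from $\mathcal V\oplus\mathbb R^a$ to $\mathcal W\oplus\mathbb R^a$ which is injective on $Y$ and differs from $H\oplus0$ by operators of finite rank.*

*Proof.* Choose $F$ as in the definition of the index and let $\mathcal N=H^{-1}(F)$, so that $[\mathcal N]+[\mathcal C]=\dim F$. Adding $j$ dimensions to $F$ adds a trivial bundle of rank $j$ to $\mathcal N$. We may therefore assume that $\mathcal N\oplus\mathcal C\cong X\times F$, which gives an injective morphism $\varphi:\mathcal N\to X\times F$. The morphism
$$(I-P_F)H+\varphi P_{\mathcal N}=H+R$$
is injective and Fredholm, hence uniformly bounded below on $Y$.

The map $R:Y\to\mathcal L(\mathcal V,F)$ is continuous and odd. By the Weierstrass theorem, we may replace it by an odd polynomial without losing injectivity. Then $R(E)v$ is a finite sum of terms
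$$\phi_0(E)\phi_1(E)\cdots\phi_{2k}(E)\,\langle g,v\rangle f,$$
with linear forms $\phi_i$ and vectors $g\in\mathcal V$, $f\in F$. The terms with $k=0$ are already linear in $E$.

Consider a term with $k\ge1$, and fix a unit vector $h\in\mathbb R^N$. By (3), the map $E\mapsto J(E)h$ is injective, so there are $h_i\in\mathbb R^N$ with $\langle h_i,J(E)h\rangle=\phi_{2i-1}(E)$. We introduce unknowns $z_1,\dots,z_k\in\mathbb R^N$, append the rows
$$J(E)z_1-\phi_0(E)\langle g,v\rangle h,\qquad J(E)z_{i+1}-\phi_{2i}(E)\langle h_i,z_i\rangle h\quad(1\le i<k),$$
and replace the term by $\phi_{2k}(E)\langle h_k,z_k\rangle f$. Doing this for every term gives a pencil $\widetilde H$ with as many new rows as new unknowns.

On $Y$ we have $J(E)^{-1}=J(E)$. If the new rows vanish, the $z_i$ are determined linearly by $v$, and the remaining rows equal $(H+R)(E)v$. Hence $\widetilde H(E)$ is injective. ∎

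The second lemma provides a cutoff that almost commutes with the operators. It is a quantitative form of a quasicentral approximate unit [3].

**Lemma 3.2.** *Let $V^0\subset V$ and $W^0\subset W$ be finite-dimensional, and let $\ell\ge1$ be an integer. There are self-adjoint operators $0\le\chi_V,\chi_W\le I$, equal to the identity on $V^0$ and $W^0$ respectively, such that*
$$\operatorname{rank}\chi_V+\operatorname{rank}\chi_W\le(m+1)^{\ell-1}(\dim V^0+\dim W^0)$$
*and $\|\chi_WB-B\chi_V\|\le2\|B\|/\ell$ for all $B\in\mathcal S$.*

*Proof.* Define $V^{j+1}=V^j+\sum_iA_i^*W^j$ and $W^{j+1}=W^j+\sum_iA_iV^j$. Decompose $V$ into the layers
$$V^0,\quad V^1\ominus V^0,\quad\dots,\quad V^{\ell-1}\ominus V^{\ell-2},\quad(V^{\ell-1})^\perp,$$
numbered from $0$ to $\ell$, and decompose $W$ in the same way. Every $B\in\mathcal S$ is block tridiagonal. Let $\chi_V$ and $\chi_W$ be multiplication by $1-j/\ell$ on layer $j$. Then $\chi_WB-B\chi_V$ has two nonzero block diagonals, each of norm at most $\|B\|/\ell$. ∎

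The third lemma states that every finite pencil can be approximated by projections onto vectors that are almost decoupled from any given finite-dimensional space. The argument is the one used for essential numerical ranges [11].

**Lemma 3.3.** *There is a constant $C$, depending only on $\mathcal E$ and its norm, with the following property. Let $G$ be a pencil from $\mathbb R^n$ to $\mathbb R^p$ with $\|G(E)\|\le|E|$. Then there are linear maps $\Phi_j:\mathbb R^n\to V$ and $\Psi_j:\mathbb R^p\to W$, of norm at most $C$ and converging weakly to zero, such that*
$$\Psi_j^*B\Phi_j\to G(\pi B)\qquad\text{for all }B\in\mathcal S .$$

*Proof.* Consider the linear forms on $\mathcal S$ that can be written $\phi(B)=\lim_j\langle Bv_j,w_j\rangle$, where $(v_j)$ and $(w_j)$ are weakly null sequences of unit vectors. They vanish on $\mathcal K$.

If $B\in\mathcal S$ is not compact, there is a weakly null sequence of unit vectors with $\inf_j\|Bv_j\|>0$. Taking $w_j=Bv_j/\|Bv_j\|$ and passing to a subsequence, we obtain such a form with $\phi(B)\ne0$. These forms therefore span the annihilator of $\mathcal K$. Choose a basis $\phi_1,\dots,\phi_\nu$ among them, with dual basis $E_1,\dots,E_\nu$ of $\mathcal E$, so that $\pi B=\sum_i\phi_i(B)E_i$.

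Fix $j$. For $i\le\nu$ and $k\le n$, select a pair $(v_{ik},w_{ik})$ of index at least $j$ in the sequences defining $\phi_i$. We make these selections one after another. By weak convergence, we can ensure that
$$|\langle v_{ik},v_{i'k'}\rangle|,\quad|\langle w_{ik},w_{i'k'}\rangle|,\quad|\langle A_tv_{ik},w_{i'k'}\rangle|\ \le\ 1/j$$
for all $(i,k)\ne(i',k')$ and $t\le m$. Set
$$\Phi_jx=\sum_{i,k}x_kv_{ik},\qquad\Psi_jy=\sum_{i,k}(G(E_i)^*y)_k\,w_{ik}.$$
These maps tend weakly to zero. For large $j$, their norms are at most $2\sqrt\nu$ and $2(\sum_i|E_i|^2)^{1/2}$. Finally,
$$\langle B\Phi_jx,\Psi_jy\rangle\to\sum_i\phi_i(B)\langle G(E_i)x,y\rangle=\langle G(\pi B)x,y\rangle .\qquad∎$$

### 3.2 Stable spaces with minimal excess

**Proposition 3.4.** *There are constants $c,C>0$, depending only on the family (1), with the following property. For any $V_r\subset V$ and $W_k^Q\subset W$ of dimensions $r$ and $k$, there are spaces $V_n\supset V_r$ and $T_p\supset W_k^Q$ such that*
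$$p=n+q_*,\qquad n\le C(r+k+1),\qquad\alpha(V_n,T_p)\ge c .$$

*Proof.* Write $q=q_*$.

*Step 1: an auxiliary system.* Define two pencils from $V^{\oplus N}\oplus W^{\oplus N}$ to $W^{\oplus N}\oplus V^{\oplus N}$ by
$$D(E)(v,w)=(Ev,E^*w),\qquad M(E)(v,w)=(J(E)w,-J(E)v).$$
Here $E$ and $E^*$ act on each of the $N$ components, and the matrix $J(E)$ forms linear combinations of the components. These two actions commute and $J(E)$ is symmetric. Hence
$$\langle D(E)z,M(E)z\rangle=0,\qquad\|M(E)z\|=|E|\,\|z\|. \tag{7}$$
For small $t>0$, the pencil $D+tM$ is Fredholm of index zero at each point of $Y$. It is injective by (7), so it is invertible. By homotopy invariance, $\operatorname{ind}D=0$.

Write $D(E)=E\oplus D'(E)$ by separating the first component, so that $\operatorname{ind}D'=-\iota$. By (4) and $N\lambda=0$, there are a bundle $\mathcal C$ of rank $q$ and an integer $a_0\ge0$ with $[\mathcal C]-q=\iota-a_0\lambda$. The direct sum of $D'$ and the zero pencil from $\mathbb R^{a_0}$ to $\mathbb R^{a_0+q}$ has index
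$$-\iota+a_0\lambda-q=-[\mathcal C].$$
Let $\widetilde H$ be the pencil obtained by applying Lemma 3.1 to this sum. For some $a\ge0$, the operator
$$\mathbb A(\xi)=A(\xi)\oplus\widetilde H(E(\xi))$$
maps $\mathcal V=V^{\oplus N}\oplus W^{\oplus N}\oplus\mathbb R^a$ to $\mathcal W=W^{\oplus N}\oplus V^{\oplus N}\oplus\mathbb R^{a+q}$. It is injective and Fredholm. Thus there is $c_0>0$ such that, for all $\xi$ and $z$,
$$\|\mathbb A(\xi)z\|\ge c_0\|z\|,\qquad|E(\xi)|\ge c_0 .$$
We extend $D$ and $M$ by zero on the last summands and evaluate them at $E(\xi)$. The difference $\mathbb K=\mathbb A-D$ is then a continuous family of compact operators on $\Xi$.

*Step 2: truncation.* Let $\ell\ge1$. By compactness, there are finite-dimensional $V_*\subset V$ and $W_*\subset W$ such that $\|\mathbb K-P\mathbb KP\|\le1/\ell$ on $\Xi$. Here $P$ acts as $P_{V_*}$ on each copy of $V$, as $P_{W_*}$ on each copy of $W$, and as the identity on the last summands.

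Apply Lemma 3.2 with $V^0=V_r+V_*$ and $W^0=W_k^Q+W_*$, and extend $\chi_V,\chi_W$ in the same way to operators $\chi$ on $\mathcal V$ and $\mathcal W$. Put $\psi=\chi(I-\chi)$. Since $\chi P=P\chi=P$, we have $\chi M=M\chi$ and
$$\|\chi\mathbb A-\mathbb A\chi\|+\|\psi D-D\psi\|+\|\psi\mathbb K\|=O(1/\ell), \tag{8}$$
with a constant independent of $\xi$, $\ell$, $V_r$ and $W_k^Q$. Define
$$\widehat A(\xi)=\chi\mathbb A+(I-\chi)M .$$
Then
$$\|\widehat Az\|^2=\|\chi\mathbb Az\|^2+|E(\xi)|^2\|(I-\chi)z\|^2+2\langle\psi\mathbb Az,Mz\rangle .$$
Polarizing the first identity in (7) gives
$$\langle\psi Dz,Mz\rangle=\langle Dz,M\psi z\rangle=-\langle D\psi z,Mz\rangle ,$$
so that $2\langle\psi Dz,Mz\rangle=\langle(\psi D-D\psi)z,Mz\rangle$. With (8), we obtain
$$\|\widehat Az\|^2\ge c_0^2\big(\|\chi z\|^2+\|(I-\chi)z\|^2\big)-O(1/\ell)\|z\|^2\ge\big(\tfrac12c_0^2-O(1/\ell)\big)\|z\|^2 .$$
We now fix $\ell$, and then $V_*$ and $W_*$, so that $\|\widehat Az\|\ge\frac12c_0\|z\|$. These choices do not depend on $V_r$ or $W_k^Q$.

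Let $\widehat{\mathcal V}$ and $\widehat{\mathcal W}$ be the ranges of $\chi$ in $\mathcal V$ and $\mathcal W$. Since $\chi M=M\chi$, the operator $\widehat A(\xi)$ maps $\widehat{\mathcal V}$ into $\widehat{\mathcal W}$. The dimensions of these spaces are $n$ and $n+q$, where
$$n=N(\operatorname{rank}\chi_V+\operatorname{rank}\chi_W)+a\le C(r+k+1).$$

*Step 3: realization as a projection.* For $z\in\widehat{\mathcal V}$ and $y\in\widehat{\mathcal W}$, with first components $z_1\in V$ and $y_1\in W$, let $\Phi_0z=z_1$ and $\Psi_0y=\chi_Wy_1$. On $\widehat{\mathcal V}$ we have
$$\widehat A(\xi)=\Psi_0^*A(\xi)\Phi_0+G(E(\xi)),\qquad G(E)=\chi\,\big(0\oplus\widetilde H(E)\big)+(I-\chi)M(E).$$
The norm of the pencil $G$ is bounded independently of $V_r$ and $W_k^Q$. Regard $V^0$ and $W^0$ as subspaces of the first components. Then $G(E)$ vanishes on $V^0$, and its range is orthogonal to $W^0$.

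Let $\Phi_j,\Psi_j$ be given by Lemma 3.3 for $G$, after rescaling by a constant, and set
$$\Phi=\Phi_0+\Phi_j(I-P_{V^0}),\qquad\Psi=\Psi_0+\Psi_j(I-P_{W^0}).$$
The norms of $\Phi$ and $\Psi$ are bounded by a constant $C_1$ that depends only on the family. By weak convergence, the cross terms in $\Psi^*A(\xi)\Phi$ tend to zero. Hence $\Psi^*A(\xi)\Phi\to\widehat A(\xi)$ as $j\to\infty$, uniformly in $\xi$ because $\mathcal S$ is finite-dimensional. For a large $j$,
$$\|\Psi^*A(\xi)\Phi z\|\ge\tfrac14c_0\|z\|\qquad\text{for all }z\in\widehat{\mathcal V},\ \xi\in\Xi .$$

In particular $\Phi$ is injective. Let $V_n$ be its range, and let $T_p$ be a space of dimension $n+q$ containing the range of $\Psi$. The maps $\Phi$ and $\Psi$ are the identity on $V^0$ and $W^0$, so $V_n\supset V_r$ and $T_p\supset W_k^Q$. The last inequality gives $\alpha(V_n,T_p)\ge c_0/(4C_1^2)$. ∎

Combining the two bounds gives our main result.

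**Corollary 3.5.** *A convergent scheme with excess $q$ exists if and only if $q\ge q_*$. In particular, one always exists with $q=d$. Moreover, with the spaces of Proposition 3.4, for all $b$, $L$ and $\xi$,*
$$\|s(\xi)-\tilde s(\xi)\|\le\frac{\beta^2}{c}\,\|u(\xi)-P_{V_r}u(\xi)\|\,\|Q(\xi)-P_{W_k^Q}Q(\xi)\| .$$
*If $q_*=0$, then $\tilde s$ is a Petrov-Galerkin estimate.*

*Proof.* Necessity is Proposition 2.3. For sufficiency, apply Proposition 3.4 to an increasing sequence of spaces with dense union in $V$, and add $q-q_*$ arbitrary test functions. The estimate follows from (2). ∎

### 3.3 Convex families

The constants in Proposition 3.4 depend on the family. For convex families they can be controlled by $m$ and $\kappa$, uniformly in $\dim V$. This covers $A(\xi)=A_0+\sum_i\xi_iA_i$ on a convex set $\Xi$.

We use Tverberg's theorem [19]: any $(m+1)(n-1)+1$ or more points of $\mathbb R^m$ can be partitioned into $n$ groups whose convex hulls have a common point. Its use for producing scalar compressions follows Knill, Laflamme and Viola [14].

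**Proposition 3.6.** *Let $V$ have finite or infinite dimension, and assume that $\{A(\xi):\xi\in\Xi\}$ is convex. There is an integer $\ell$, depending only on $\kappa$, such that any $V_r\ne\{0\}$ and $W_k^Q$ are contained in spaces $V_n$ and $W_n$ of equal dimension, with*
$$n\le(2m+1)^{\ell+2}(r+k),\qquad\alpha(V_n,W_n)\ge\frac{\alpha}{2\kappa^2}.$$

*Proof.* Fix $\xi_0\in\Xi$. Replace $A(\xi)$ by $A(\xi_0)^{-1}A(\xi)$ and each test function $y$ by $A(\xi_0)^*y$. Then $W=V$, the family contains $I$, and $\|A(\xi)^{\pm1}\|\le\kappa$. It suffices to obtain the stability constant $1/(2\kappa^2)$ in this setting.

Let $V^0=V_r+W_k^Q$ and $V^{j+1}=V^j+\sum_iA_iV^j+\sum_iA_i^*V^j$. Define the layers and the cutoff $\chi$ as in Lemma 3.2. Let $\widehat V=V^{\ell-1}$, of dimension $n\le(2m+1)^{\ell-1}(r+k)$. If $\dim V\le m^2(m+2)n$, the full spaces satisfy the statement.

Otherwise, we can successively choose $(m+1)n$ unit vectors $x_i$ such that the spaces $\mathcal Sx_i$ are orthogonal to each other and to $\mathcal S\widehat V$. Indeed, each choice is subject to at most $m^2(m+2)n$ linear constraints. Let $y_i$ be the normalized point of least norm in the convex set $\{A(\xi)x_i:\xi\in\Xi\}$. The linear forms $\phi_i(B)=\langle Bx_i,y_i\rangle$ on $\mathcal S$ satisfy
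$$\kappa^{-1}\le\phi_i(A(\xi))\le\kappa .$$

By Tverberg's theorem, there are $n$ disjoint groups $I_h$ and a form $\phi$ which is a convex combination $\sum_{i\in I_h}t_i\phi_i$ for every $h$. The vectors $\sum_{i\in I_h}\sqrt{t_i}\,x_i$ and $\sum_{i\in I_h}\sqrt{t_i}\,y_i$ form two orthonormal systems. They define isometries $\Phi_1,\Psi_1:\widehat V\to V$ such that
$$\Psi_1^*B\Phi_1=\phi(B)I,\qquad P_{\widehat V}B\Phi_1=0,\qquad\Psi_1^*BP_{\widehat V}=0\qquad(B\in\mathcal S).$$
On $\widehat V$, set $\Phi=I+\Phi_1(I-\chi)^{1/2}$ and $\Psi=\chi+\Psi_1(I-\chi)^{1/2}$. Both maps are the identity on $V^0$, and $\|\Phi\|\le\sqrt2$, $\|\Psi\|\le1$. For $A=A(\xi)$, the operator $\Psi^*A\Phi$ is the restriction to $\widehat V$ of
$$\widehat A=\chi A+\phi(A)(I-\chi).$$

It remains to bound $\widehat A$ from below. For $t\in[0,1]$, the operator $B_t=tA+(1-t)\phi(A)I$ equals $t+(1-t)\phi(A)\ge\kappa^{-1}$ times a member of the family. It is thus bounded below by $\kappa^{-2}$.

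Let $w\ge1$ be an integer. For $i\in\mathbb Z$, let $\Pi_i$ be the projector onto the layers $i,\dots,i+w-1$, so that $\sum_i\Pi_i=wI$. Take for $t$ the value of $\chi$ on one of these layers. Since $\widehat A-B_t=(\chi-t)(A-\phi(A)I)$ and $A$ is block tridiagonal,
$$\|\widehat A\Pi_iz\|\ge(\kappa^{-2}-2\kappa w/\ell)\,\|\Pi_iz\| .$$
The commutator $\Pi_i\widehat A-\widehat A\Pi_i$ has norm at most $2\kappa$ and acts only on the layers $i-1$, $i$, $i+w-1$ and $i+w$. Hence $\sum_i\|(\Pi_i\widehat A-\widehat A\Pi_i)z\|^2\le16\kappa^2\|z\|^2$. Since $w\|\widehat Az\|^2=\sum_i\|\Pi_i\widehat Az\|^2$, the triangle inequality gives
$$\|\widehat Az\|\ge\big(\kappa^{-2}-2\kappa w/\ell-4\kappa/\sqrt w\big)\|z\| .$$
Choose $w$ and then $\ell$, depending only on $\kappa$, so that this factor is at least $\kappa^{-2}/\sqrt2$. The ranges of $\Phi$ and $\Psi$ are the required spaces. ∎

## 4 Examples

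In this section we show that the obstruction occurs and that the bound $q_*\le d$ is sharp. We then show that Proposition 3.6 fails without convexity. In Propositions 4.1, 4.3 and 4.5, the operators are surjective isometries, so ill-conditioning plays no role.

### 4.1 Example 1: a boundary value problem with one parameter

For $\xi\in[0,\pi]$, let
$$a(\xi)=\begin{pmatrix}\cos\xi\\ \sin\xi\end{pmatrix},\qquad R(\xi)=2a(\xi)a(\xi)^T-I=\begin{pmatrix}\cos2\xi&\sin2\xi\\ \sin2\xi&-\cos2\xi\end{pmatrix}.$$
We consider the problem
$$u'+R(\xi)u=0\ \text{ on }(0,\infty),\qquad a(\xi)\cdot u(0)=1,\qquad s=Lu=u_1(0).$$
We take $V=H^1(0,\infty)^2$ with $\|v\|^2=\|v'\|_{L^2}^2+\|v\|_{L^2}^2+|v(0)|^2$, and $W=L^2(0,\infty)^2\times\mathbb R$. The operator and the right-hand side are
$$A(\xi)v=\big(v'+R(\xi)v,\ \sqrt2\,a(\xi)\cdot v(0)\big),\qquad b=(0,\sqrt2).$$
This family has five affine terms. Integration by parts gives
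$$\|v'+Rv\|_{L^2}^2=\|v'\|_{L^2}^2+\|v\|_{L^2}^2+|v(0)|^2-2\,(a\cdot v(0))^2,$$
so $A(\xi)$ is an isometry.

It is also surjective. In an eigenbasis of $R(\xi)$, the equation splits into $v_+'+v_+=f_+$ with $v_+(0)$ prescribed, and $v_-'-v_-=f_-$. Both have a solution in $H^1$, the second being $v_-(t)=-\int_t^\infty e^{t-\tau}f_-(\tau)\,d\tau$.

The exact solution is $u(\xi)=e^{-t}a(\xi)$, and $s(\xi)=\cos\xi$.

**Proposition 4.1.** *The spaces $V_2=e^{-t}\mathbb R^2$ and $T_3=e^{-t}\mathbb R^2\times\mathbb R$ satisfy $\alpha(V_2,T_3)=1$, and the saddle point method with these spaces is exact. In contrast, let $V_r$ and $W_r$ be any spaces of the same finite dimension for which the Petrov-Galerkin problem is well posed at every $\xi\in[0,\pi]$. Then*
$$\max_\xi|s(\xi)-\tilde s(\xi)|\ \ge\ 1=\max_\xi|s(\xi)| .$$

*Proof.* The first assertion follows from $A(\xi)V_2\subset T_3$, $u(\xi)\in V_2$ and (2).

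For the second, let $\mathbf A(\xi)$, $\mathbf b$ and $\mathbf L$ be the reduced matrices in fixed bases. Then
$$\tilde s(\xi)\det\mathbf A(\xi)=-\det\begin{pmatrix}\mathbf A(\xi)&\mathbf b\\ \mathbf L&0\end{pmatrix}.$$
We have $A(0)-A(\pi)=2bL$, and hence $\mathbf A(0)-\mathbf A(\pi)=2\mathbf b\mathbf L$. By row operations, the right-hand side has the same value at $0$ and at $\pi$. The continuous function $\det\mathbf A$ does not vanish, so it has constant sign. Therefore $\tilde s(0)\tilde s(\pi)\ge0$, whereas $s(0)=1$ and $s(\pi)=-1$. ∎

**Remark 4.2 (Primal-dual method).** Since $\|L\|\le1$, the Petrov-Galerkin projection also satisfies $\max_\xi\|u-\tilde u\|\ge1$. If the primal-dual method of [20, Section 2.2] is used with a fixed test space, its primal approximation thus cannot converge uniformly. Any accuracy must come from the dual correction, which is a least-squares problem and is not obstructed.

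### 4.2 Example 2: a system with $d$ parameters

Let $\Xi=[0,\pi]^d$, and consider the direct sum of $d$ copies of Example 1, the $i$-th copy having parameter $\xi_i$. The solutions span the space $V_{2d}=e^{-t}\mathbb R^{2d}$.

**Proposition 4.3.** *For this problem, $q_*=d$. Moreover, every pair with $V_r\supset V_{2d}$ and $\alpha(V_r,T_p)>0$ satisfies $p\ge r+d$. Equality holds for $V_{2d}$ and $T_{3d}=e^{-t}\mathbb R^{2d}\times\mathbb R^d$, whose stability constant is one.*

*Proof.* The boundary terms have finite rank. A nonzero linear combination of the other terms commutes with translations of compactly supported functions, so it is not compact. We may thus take
$$E(\xi)v=\big(v_i'+R(\xi_i)v_i,\,0\big)_{i\le d}.$$
The coefficient of the derivative equals one, so $\gamma$ is trivial and $X$ is the torus $(\mathbb R/\pi\mathbb Z)^d$.

The cokernel of $E(\xi)$ is the fixed space $F=\{0\}\times\mathbb R^d$. The kernel bundle is $\mathcal N=\mu_1\oplus\dots\oplus\mu_d$, where $\mu_i$ is spanned by $e^{-t}a(\xi_i)$ in the $i$-th component. Since $a(\pi)=-a(0)$, the bundle $\mu_i$ is the Möbius bundle of the $i$-th circle. By the Whitney product formula [17], the top Stiefel-Whitney class of $\mathcal N$ is
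$$w_d(\mathcal N)=w_1(\mu_1)\cdots w_1(\mu_d)\ne0 .$$
This class is unchanged by adding trivial bundles, and it vanishes for bundles of rank less than $d$. Hence every bundle stably isomorphic to $\mathcal N$ has rank at least $d$. Since $\iota=[\mathcal N]-d$ and $\lambda=0$, we obtain $q_*=d$.

Now let $V_r\supset V_{2d}$ and $\alpha(V_r,T_p)>0$. Then $\mathcal N\subset X\times V_r$. Consider the morphism over $X$
$$(V_r/\mathcal N)\oplus F\to T_p,\qquad(v,f)\mapsto P_{T_p}(E(\xi)v+f).$$
The operator $A(\xi)$ maps $\ker E(\xi)$ onto $F$, and $K(\xi)$ takes values in $F$. So $E(\xi)v+f=A(\xi)(v+v_0)$ for some $v_0\in\ker E(\xi)$. If the image of $(v,f)$ is zero, stability gives $v=-v_0$, and then $f=0$. The morphism is therefore injective. Its cokernel has rank $p-r$ and class $[\mathcal N]+p-r-d$, so $p-r\ge d$.

The last assertion follows from $A(\xi)V_{2d}\subset T_{3d}$. ∎

**Remark 4.4 (Number of affine terms).** In Example 1, replace $a(\xi)$ in the boundary condition by $(1-2\xi/\pi,\,1)^T$. The scalar product of this vector with $a(\xi)$ is positive on $[0,\pi]$, so the operators remain invertible. The family now has the four coefficients $1$, $\xi$, $\cos2\xi$ and $\sin2\xi$. It is unchanged modulo compact operators, so $q_*=1$. Thus the condition $m\le3$ in Proposition 2.2 is sharp. The mechanism in these examples resembles that of a Thouless pump [18], where truncating the medium creates a mode that crosses zero during one period.

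### 4.3 Example 3: a finite-dimensional problem

In finite dimension the full spaces form a stable square pair, so the question is whether any reduction is possible. For $n=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, let $\rho(n)=8a+2^b$. We use two classical facts, see [1].

- By the Hurwitz-Radon theorem, there is a linear map $A:\mathbb R^{\rho(n)}\to\mathbb R^{n\times n}$ with $A(\xi)^TA(\xi)=|\xi|^2I$.
- By Adams' theorem, a linear map $\mathbb R^m\to\mathbb R^{r\times r}$ whose values at all $\xi\ne0$ are invertible can exist only if $m\le\rho(r)$.

The following statement is a direct consequence of these facts.

**Proposition 4.5.** *Let $n$ be a power of two and let $m=\rho(n)$, so that $n\ge2^{m/2-1}$. Let $A(\xi)$ be a Hurwitz-Radon family on $V=W=\mathbb R^n$, with $\Xi$ the unit sphere of $\mathbb R^m$, and fix $b\ne0$. The saddle point method is exact, with stability constant one, for spaces of dimensions $r\le m$ and $p\le m^2$. The only nonzero Petrov-Galerkin pair that is well posed on all of $\Xi$ is $(\mathbb R^n,\mathbb R^n)$.*

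*Proof.* The solution $u(\xi)=A(\xi)^Tb$ lies in $V_r=\operatorname{span}(A_i^Tb)_{i\le m}$, and we take $T_p=\sum_iA_iV_r$.

A well-posed square pair of dimension $r\ge1$ gives a linear family of $r\times r$ matrices that are invertible for $\xi\ne0$. Hence $\rho(r)\ge\rho(n)$. Since $\rho(r)$ is a strictly increasing function of the exponent of two in $r$, the integer $n$ divides $r$. ∎

## 5 Conclusion

For affine equations in real infinite-dimensional Hilbert spaces, we have determined the least number of additional test functions that the saddle point method of [20] needs with parameter-independent spaces. This number lies between $0$ and $d$, and both values occur. When it is zero, a Petrov-Galerkin projection attains the same product bound on the variable of interest, after an enlargement by a constant factor. When it is positive, no sequence of square pairs is both uniformly stable and convergent. In finite dimension, a zero excess can cost a factor exponential in $m$, while a polynomial factor suffices for convex families with fixed $\kappa$.

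The lower bounds concern well-posedness on the whole parameter set. They do not apply to parameter-dependent test spaces, such as the preconditioned spaces of [20, Section 3.1]. The constructions are existence results with possibly large constants, and we do not claim that they lower the online cost. The optimal exponent in Proposition 3.6, as a function of $\kappa$, is not determined here.
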